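# Comparing robust validation bounds by adding up constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who validates a network design against uncertain demands or failures must choose among tractable bounds on worst-case performance. The main theorem of Chang, Rao and Tawarmalani (NSDI 2017) guides this choice when the adaptation problem is jointly linear in the scenario and the response. It says that an optimal affine policy can be computed efficiently, and that the first-level Reformulation-Linearization Technique (RLT) gives a bound at least as tight as that policy does. In this paper, we prove both claims in a few lines, for any nonempty uncertainty set given by finitely many linear inequalities. Farkas' lemma gives a linear program for the policy, and adding that program's equations gives the comparison. The proof needs no boundedness assumption, no strong duality for the relaxation, and no analysis of its solutions. We also give short proofs of the same authors' three case-study results, including the comparison with R3 when R3's utilization bound is at most 1.

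## 1 Introduction

A wide-area network must perform acceptably under far more traffic patterns and failures than can be examined one at a time. Validation therefore relies on upper bounds. One kind of bound restricts the network to responses that are affine in the scenario [2]. Another leaves the response unrestricted, writes the worst case as a bilinear program, and relaxes that program by RLT [10].

Chang, Rao and Tawarmalani [5] introduced the second approach to network validation. Their general theorem [5, Proposition 2] states that, under a linearity requirement, the best affine policy is efficiently computable and never gives a better bound than RLT. They indicate that the proof dualizes the relaxation, and omit it. Several proofs are now available [1, 7, 12, 13], the simplest we know being that of Leclère [7].

In this paper, we show that the comparison costs one line beyond the standard argument for computing the policy. That argument produces nonnegative weights, and the same weights add the RLT constraints up to the desired bound. The theorem and the tools are known, and our contribution is this shorter route. The whole proof is in §4.2.

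We then treat the other three propositions of [5]: exactness for predicted demands, the reformulation of the failure problem, and the comparison with R3 [11]. Of these, only the reformulation has a full proof in [5]. None of our proofs uses a result of that paper.

## 2 Motivation

**An example.** A demand $x\in[0,1]$ is split over two parallel links of unit capacity. By linear programming (LP) duality, the worst-case utilization is the maximum of $xv$ subject to $v\le\lambda_1$, $v\le\lambda_2$, $\lambda\ge0$ and $\lambda_1+\lambda_2=1$. The policy that sends $x/2$ on each link guarantees utilization $1/2$. Correspondingly,

$$\tfrac12-xv=\tfrac12(1-x)+\tfrac x2(\lambda_1-v)+\tfrac x2(\lambda_2-v)+\tfrac x2(1-\lambda_1-\lambda_2).$$

Each term on the right is a multiple of a constraint or of a product of two constraints. RLT therefore proves the bound $1/2$ as well, and the policy supplies the multipliers. We show that this always happens.

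**What is saved.** A derivation of the theorem from [7] has three steps:

1. Write an LP that computes the affine policy, as in [2].
2. Convert an RLT solution into a *configuration*, which has one weighted scenario per constraint [7, Proposition 8(a)]. This divides product variables by multipliers, and uses boundedness of the uncertainty set when a multiplier vanishes.
3. Evaluate the policy at those scenarios and average [7, Lemma 5].

We keep the first step and replace the other two by one addition of equations.

## 3 Formalizing the comparison

### 3.1 General problem structure

The scenarios form a nonempty polyhedron

$$X=\{x\in\mathbb R^n: g(x)\ge0\},$$

where $g=(g_0,\dots,g_p)$ is a vector of affine functions and $g_0\equiv1$. Such a description is implicit in [5], since RLT multiplies the inequalities that describe $X$. Throughout, an equation in $X$ or in the adaptation problem counts as two inequalities.

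The *linearity requirement* says that the validation problem has the form

$$F^*=\sup_{x\in X}\ \inf_y\ \{a(x)+q^\top y:\ By\ge b(x)\},$$

where $a$ and $b$ are affine, and the $m$-row matrix $B$ and the vector $q$ are constant. Sign constraints on $y$ are among the rows of $B$.

An *affine policy with guarantee* $\tau$ is an affine map $y(\cdot)$ such that

$$a(x)+q^\top y(x)\le\tau\quad\text{and}\quad By(x)\ge b(x)\qquad\text{for all }x\in X.\tag{1}$$

Let $A^*$ be the infimum of these guarantees, with $A^*=+\infty$ if there is no such policy.

### 3.2 The first-level relaxation

The single-stage problem of [5] replaces the inner LP by its dual:

$$(W)\qquad\max\ \Phi(x,\pi)=a(x)+\pi^\top b(x)\quad\text{s.t.}\quad g(x)\ge0,\quad\pi\ge0,\quad B^\top\pi=q.$$

Its value is $F^*$ whenever the dual is feasible. RLT adds products of constraints and then replaces each quadratic monomial by a new variable. We call the polynomials that it constrains its *rows*. For all indices $i,j,k,l$, the first level contains the rows

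$$g_l(x)\ge0,\qquad\pi_j\,g_l(x)\ge0,\tag{2}$$

$$(q-B^\top\pi)_i=0,\qquad x_k\,(q-B^\top\pi)_i=0.\tag{3}$$

Let $R^*$ be the value of the linearized program. We use only (2) and (3), and further products can only lower $R^*$.

### 3.3 Concrete validation problems

Both case studies of [5] minimize the maximum link utilization $U$. The network has directed links $e=\langle i,j\rangle\in E$, with $i\ne j$ and capacities $c_e>0$. Demands are nonnegative.

**Tunnels and uncertain demands.** Each pair $(s,t)$ under consideration has at least one tunnel, and $T_{estk}\in\{0,1\}$ records whether its $k$th tunnel uses $e$. Given demands $x_{st}$, the network chooses $r\ge0$ with $\sum_k r_{stk}=x_{st}$ and $\sum_{s,t,k}T_{estk}r_{stk}\le Uc_e$. The single-stage problem is

$$(V)\qquad\max\sum_{s,t}x_{st}v_{st}\quad\text{s.t.}\quad v_{st}\le\sum_eT_{estk}\lambda_e,\quad\sum_ec_e\lambda_e=1,\quad\lambda\ge0,\quad x\in X.$$

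**Flexible routing and uncertain failures.** Demands $d_{it}$ are fixed, and $x_e=1$ means that link $e$ has failed. The failure budget is an integer $f$ with $0\le f<|E|$. Put $C(\lambda,x)=\sum_ec_e\lambda_e(1-x_e)$. The single-stage problem is

$$(F)\qquad\max\sum_{i\ne t}d_{it}(v_{it}-v_{tt})\quad\text{s.t.}\quad v_{it}-v_{jt}\le\lambda_{ij},\quad\lambda\ge0,\quad C(\lambda,x)=1,\quad\sum_ex_e\le f.$$

Its reformulation in [5] is

$$(G)\qquad\max\sum_{i\ne t}d_{it}v_{it}\quad\text{s.t.}\quad v_{ij}+v_{jt}-v_{it}\ge0,\quad v\ge0,\quad C(v,x)=1,\quad\sum_ex_e=f.$$

In both, $x$ is binary, and the first constraint ranges over all links $\langle i,j\rangle$ and nodes $t$. In (G), $v_{tt}$ is the constant $0$, and $v_e$ means $v_{ij}$.

The relaxation of (G) in [5] replaces integrality by $0\le x\le1$. It multiplies the first two families of constraints by every $x_e$ and $1-x_e$, and multiplies $\sum_ex_e=f$ by every $v_{it}$. We denote its value by $R_G^*$.

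## 4 Bounding the relaxations

### 4.1 Two tools

**Farkas' lemma** [9, Corollary 7.1h]. *An affine function is nonnegative on the nonempty polyhedron $X$ if and only if it equals $\sigma^\top g$ for some $\sigma\ge0$.*

**Adding rows.** Suppose that $\tau$ minus the objective is, as a polynomial, a sum of inequality rows with nonnegative weights and equality rows with arbitrary weights. Then the relaxation has value at most $\tau$. Indeed, linearization only renames monomials, so the identity survives it.

### 4.2 Comparison to affine policies

**Theorem 1** (Proposition 2 of [5]). *Suppose that the linearity requirement holds and that $X$ is a nonempty polyhedron given by inequalities. Then $A^*$ is the value of an LP of polynomial size, whose optimal solutions give optimal affine policies. Moreover, $R^*\le A^*$.*

**Proof.** By Farkas' lemma, (1) holds if and only if there are a vector $\sigma\ge0$ and a matrix $\Lambda\ge0$ such that, identically in $x$,

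$$\tau-a(x)-q^\top y(x)=\sigma^\top g(x),\qquad By(x)-b(x)=\Lambda g(x).\tag{4}$$

Equating coefficients turns (4) into $(m+1)(n+1)$ linear equations in $\tau,\sigma,\Lambda$ and the coefficients of $y$. Minimizing $\tau$ is the required LP.

Now add $\pi^\top$ times the second equation of (4) to the first:

$$\tau-\Phi(x,\pi)=\sigma^\top g(x)+\pi^\top\Lambda g(x)+(q-B^\top\pi)^\top y(x).\tag{5}$$

The first two terms on the right are nonnegative combinations of the rows (2). The last is a combination of the rows (3), because $y$ is affine. Hence $R^*\le\tau$ for every guarantee $\tau$. ∎

For rational data, the LP is solvable in polynomial time [9], and it attains its optimum whenever $A^*$ is finite. The Appendix checks that the theorem applies to the ways of writing the dual used in [5], including (V).

The coordinates of $x$ may include auxiliary variables. Requiring a policy to ignore them fixes some coefficients at zero and can only raise its guarantee. The set of scenarios with at most $f$ failures is also covered, since an affine inequality holds on it exactly when it holds on its convex hull $\{0\le x\le1,\ \sum_e x_e\le f\}$.

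### 4.3 Validation across predicted demands

Predicted demands have the form $\sum_hx_hd^h$, where $d^1,\dots,d^H$ are given matrices and the weights $x$ lie in the standard simplex. An *oblivious* policy splits each pair's traffic over its tunnels in fixed proportions.

**Proposition 2** (Proposition 3 of [5]). *For predicted demands, the first-level relaxation of (V) has value $F^*$. The best oblivious policy can be strictly worse.*

Exactness follows from Theorem 1 by interpolating optimal responses, as in [3]. The Appendix gives the argument and a four-node example.

### 4.4 Validation across failure scenarios

**Proposition 3** (Proposition 1 of [5]). *For $0\le f<|E|$, problems (F) and (G) have the same value, which may be infinite.*

The proof in [5] passes through a second primal problem with slack capacities and then uses shortest paths. Ours (see Appendix) maps feasible points directly by a formula.

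**Benchmark.** A *unit flow* from $s$ to $t$ is a nonnegative link vector with net outflow $1$ at $s$, $-1$ at $t$, and $0$ elsewhere. R3 [11] chooses a unit flow $\varphi^{st}$ for each demand, and a unit protection flow $\psi^e$ from the tail to the head of each link $e$. Its bound is the least $\mu$ for which these flows can be chosen so that

$$w_e(x):=\mu c_e-\sum_{s\ne t}d_{st}\varphi^{st}_e-\sum_{e'}c_{e'}x_{e'}\psi^{e'}_e\ \ge\ 0\tag{6}$$

for every link $e$ and every $x\in[0,1]^E$ with $\sum_e x_e\le f$. The bound is valid when $\mu\le1$.

**Proposition 4** (Proposition 4 of [5], with strictness added). *Let $0\le f<|E|$, and let $\mu$ be the R3 bound. If $\mu\le1$, then $R_G^*\le\mu$. If $\mu<1$, $f\ge1$ and some demand between distinct nodes is positive, then $R_G^*<\mu$.*

The failure problem violates the linearity requirement, but adding rows still works. The proof (see Appendix) is one identity, in which the hypothesis $\mu\le1$ is the sign of one weight. The strict inequality accounts for the gap observed in the experiments of [5].

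## 5 Generalizations

**The reverse inequality.** Identity (5) also recovers the known equivalence [1, 7, 13]. Suppose that the relaxation has only the rows (2) and (3), and has finite value $\tau$. By LP duality, $\tau-\Phi$ is a weighted sum of these rows, plus a nonnegative constant that $g_0$ absorbs. Thus (5) holds for some $\sigma,\Lambda\ge0$ and some affine $y$. Comparing the constant term and the coefficients of $\pi$ gives (4), so $A^*=R^*$.

**Uncertain coefficients.** Let $B$ and $q$ depend affinely on $x$. Restrict policies so that $y_i$ is constant whenever $q_i$ or the $i$th column of $B$ depends on $x$. Theorem 1 then holds for this class with the same proof. The left sides of (4) remain affine, and for a constant $y_i$ the last term of (5) needs only the unmultiplied equation in (3).

## 6 Related work

Ben-Tal et al. [2] introduced affine policies for adjustable robust LPs and showed how to compute them. The first half of our proof is their standard argument. Ardestani-Jaafari and Delage [1] and Zhen et al. [13] prove equivalences between affine policies and linearized bilinear programs under regularity assumptions. Chandra and Tawarmalani [4] relate polynomial policies to relaxation hierarchies. Identity (5) is the weak-duality half of this correspondence, written so that neither lifted variables nor a second program must be matched.

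Two works are closest to ours. Xu and Burer [12, Theorem 2 and Proposition 3] place the slacks of an affine policy inside a copositive reformulation. The algebra of (5) is present there in block-matrix form. Leclère [7] obtains the same cancellation by averaging over configurations, as described in §2. Both treat compact convex sets that need not be polyhedral, which we do not. In turn, we allow unbounded polyhedra.

Proving bounds by summing products of constraints is the usual dual reading of RLT [10], and appears in Handelman's theorem [6]. Bounding distances by flows, as we do for Proposition 4, is the easy direction of the metric criterion for multicommodity flows [8]. The weights in that proof correspond to a policy of the kind sketched in [5], with fixed utilization and slack capacity proportional to $x_e$. The formula used for Proposition 3 is a one-sided form of Fréchet's embedding of a metric into $\ell_\infty$.

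## 7 Conclusions

In this paper, we have made two contributions. First, for linear adaptation over a polyhedral uncertainty set, we have shown that the equations which compute an affine policy add up to a proof that first-level RLT is at least as tight. Second, we have given short proofs of the three case-study results of [5]. Whether the relaxation of (G) is always exact, a question raised in [5], is not addressed here.

## A Appendix

**Other ways of writing the dual.** The formulations in [5] have no variables for the multipliers of the sign constraints. These multipliers are the slacks of the dual inequalities. Substituting the slacks for them in (5) makes the corresponding equations in (3) vanish identically, and turns (2) into products of the stated constraints. This covers the general formulation in [5, Figure 2].

Problem (V) also merges the two multipliers of each demand equation into a free variable $v_{st}=v_{st}^+-v_{st}^-$. For these, substitute

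$$v_{st}^+=\sum_eT_{est1}\lambda_e,\qquad v_{st}^-=\sum_eT_{est1}\lambda_e-v_{st}.$$

Both are nonnegative combinations of constraints of (V). Hence (5) is again a valid sum of first-level rows.

**Proof of Proposition 2:** Let $y^h=(r^h,U^h)$ be an optimal response to $d^h$. The affine policy $y(x)=\sum_hx_hy^h$ is feasible by linearity, and has guarantee $\max_hU^h\le F^*$. Since RLT relaxes (V), Theorem 1 gives

$$F^*\le R^*\le A^*\le F^*.$$

For the second claim, take unit-capacity links $\langle s,a\rangle,\langle a,t\rangle,\langle s,b\rangle,\langle b,t\rangle$. The pair $(s,t)$ has one tunnel through $a$ and one through $b$. The pairs $(s,a)$ and $(s,b)$ use their direct links. Let $d^1$ have unit demands on $(s,t)$ and $(s,a)$, and let $d^2$ have unit demands on $(s,t)$ and $(s,b)$.

Each matrix can be routed with utilization 1, so $F^*\le1$. An oblivious policy that sends a fraction $\alpha$ of the $(s,t)$ traffic through $a$ incurs utilization at least $\max(1+\alpha,\,2-\alpha)\ge3/2$. ∎

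**Proof of Proposition 3:** A feasible point of (G) is feasible for (F) with $\lambda_e=v_e$, and has the same objective value.

Conversely, let $(v,\lambda,x)$ be feasible for (F), and define

$$u_{it}=\max\Big\{0,\ \max_k\,(v_{ik}-v_{tk})\Big\}.$$

Then $u\ge0$, $u_{tt}=0$, and $u$ satisfies the triangle inequality. The constraints of (F) give $u_e\le\lambda_e$ on every link, and the choice $k=t$ gives $u_{it}\ge v_{it}-v_{tt}$. Fail further links until exactly $f$ have failed, and call the resulting scenario $x'$. Then $C(u,x')\le C(\lambda,x)=1$.

Now *pad* $u$ by adding the same $\varepsilon\ge0$ to every $u_{it}$ with $i\ne t$. Padding preserves the triangle inequality and does not lower the objective. Since some link survives, a suitable $\varepsilon$ makes $C(u,x')=1$. The result is feasible for (G), with objective at least that of $(v,\lambda,x)$. ∎

**Proof of Proposition 4:** For a unit flow $\varphi$ from $s$ to $t$, put $\Delta(\varphi)=\sum_e\varphi_ev_e-v_{st}$. Flow conservation and $v_{tt}=0$ give

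$$\Delta(\varphi)=\sum_{\langle i,j\rangle\in E}\varphi_{ij}\,(v_{ij}+v_{jt}-v_{it}),$$

which is a nonnegative combination of constraints of (G). For flows satisfying (6), we have the identity

$$\begin{aligned}\mu-\sum_{s\ne t}d_{st}v_{st}={}&\sum_{s\ne t}d_{st}\Delta(\varphi^{st})+\sum_ec_ex_e\Delta(\psi^e)+\sum_ev_ew_e(x)\\&+(1-\mu)\sum_ec_ex_ev_e+\mu\,\big(1-C(v,x)\big).\end{aligned}\tag{7}$$

To check it, write $S=\sum_ec_ex_ev_e$. The first three terms on the right total $\mu\sum_ec_ev_e-S-\sum d_{st}v_{st}$. The last two total $S+\mu-\mu\sum_ec_ev_e$.

Every term is a valid sum of rows of the relaxation:

- The first two are nonnegative combinations of triangle constraints and their products with the $x_e$.
- By (6) and Farkas' lemma, $w_e$ is a nonnegative combination of $1$, the $x_{e'}$, the $1-x_{e'}$, and $f-\sum_{e'}x_{e'}$. The product of each of these with $v_e$ is a row.
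- The fourth is a nonnegative combination of the rows $x_ev_e\ge0$, because $\mu\le1$.
- The fifth is a multiple of an equality row.

Hence $R_G^*\le\mu$.

For strictness, assume the additional hypotheses and suppose that $R_G^*=\mu$. At an optimal solution of the relaxation, every linearized term of (7) vanishes. Since $\mu<1$, the linearization of $S$ is zero. The $v$-part of that solution therefore satisfies $\sum_ec_ev_e=1$. It also satisfies the first two constraints of (G), and has objective $\mu$.

Choose a scenario $x'$ with exactly $f\ge1$ failed links, one of which has $v_e>0$. Then $C(v,x')<1$, so padding $v$ as in the previous proof requires $\varepsilon>0$. Some demand is positive, so this yields a feasible point of (G) with objective greater than $\mu=R_G^*$. That is impossible, since $R_G^*$ is the value of a relaxation of (G). ∎
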